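\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\DeclareMathOperator{\sat}{sat}

\title{On the Exact Stabilization of Retarded Control-Affine Systems by Lipschitz Dynamic Feedback: A Necessary and Sufficient Condition in the Exponential Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sontag's formula for retarded control-affine systems can be made locally Lipschitz, but it then guarantees only practical stability. In this paper we determine when Lipschitz feedback can give exact, locally exponential stabilization, with overshoot bounded by a power of the initial state. The controllers are dynamic. One of their states is an angle, which need not converge and whose effect on the input vanishes with the other states. Such a controller exists if and only if small initial states can be steered to the origin exponentially by open-loop inputs which start from zero, decay exponentially with their derivatives, and depend H\"older continuously on the initial state. The controller can then be taken finite dimensional and globally Lipschitz. If the system also has Lipschitz input-to-state practical stabilizers with arbitrarily small residual, we obtain global input-to-state stability with respect to actuator disturbances, with no residual. This applies to all triangular chains of odd powers with locally Lipschitz delayed terms, including systems with an unstable uncontrollable linearization. For one of these we show that no finite dimensional $C^1$ controller of the same form is stabilizing.
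\end{abstract}

\section{Introduction}

The theory of control Liapunov functions of Artstein and Sontag \cite{Artstein}, \cite{SontagUniversal} has been extended to retarded systems by means of Razumikhin functions in \cite{Jankovic} and of Krasovskii functionals in \cite{KarJiang}. The feedback it produces may fail to be Lipschitz where the state approaches the origin, and then even uniqueness of solutions is in doubt. Pepe \cite{Pepe} resolves this difficulty by modifying Sontag's formula and treating the modification as an actuator disturbance, in the spirit of \cite{SontagISS}, \cite{Pepe09}. The resulting feedback is locally Lipschitz, but it is only guaranteed to bring the solution to a small neighborhood of the origin. It is natural to ask when Lipschitz continuity and exact stabilization can be had together.

The conflict between them is well known for delay-free systems. The system
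\begin{equation}\label{kawski}
\dot x_1=x_1+x_2^3,\qquad \dot x_2=u
\end{equation}
has an unstable uncontrollable mode. It has no smooth stabilizer, and Kawski \cite{Kawski} stabilized it by H\"older continuous feedback. Non-Lipschitz feedback has since been the standard tool for such systems, both without delays \cite{CoronPraly}, \cite{QianLin} and with delays \cite{ZhangLinLin}. It is also the standard tool for exponential convergence in driftless systems \cite{MCloskeyMurray}, \cite{MorinSamson}. As far as we know, no Lipschitz asymptotic stabilizer of (\ref{kawski}) has been reported.

In this paper we show that, for dynamic controllers with one angular state, an unstable uncontrollable mode is not in itself an obstruction to Lipschitz stabilization. Local exponential stabilization by such a controller (Definitions \ref{defcon} and \ref{defstab}) is equivalent to an open-loop property, which we call H\"older exponential controllability. When this property holds, the local controller needs no memory: it can be an ordinary differential equation driven by $x(t)$. This is a nonlinear counterpart of the linear result of \cite{KKT}. When Pepe's assumptions hold as well, the local controller can be joined to his feedback, and the residual term disappears from his estimate. The maps describing the system are as general as in \cite{Pepe}, and no differentiability is assumed.

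The idea is to spend time in place of gain. At distance $\rho$ from the origin, a Lipschitz system can be left alone for a time $c\log(1/\rho)$, with $c$ small. In that time a Lipschitz controller can amplify a signal by any prescribed power of $1/\rho$. What it amplifies is a code of the state, chosen so that the H\"older open-loop input becomes a Lipschitz function of the amplified code.

Several ingredients are known. Repeatedly updated open-loop controls are used in \cite{MorinSamson}, with a non-Lipschitz update. The code is Assouad's embedding \cite{Assouad}. The reduction of a history to finitely many numbers adapts the covering argument of \cite{MalletParet} and the random projections of \cite{HuntKaloshin}. For the joining of local and global controllers, see \cite{Prieur}.

{\bf Notations}

\noindent The Euclidean norm is $|\cdot|$, and $\sat$ is the radial projection onto the closed unit ball. For a maximum delay $\Delta>0$, $\mathcal C$ is the space of continuous functions from $[-\Delta,0]$ to $R^n$, with supremum norm $\|\cdot\|$, and $x_t(s)=x(t+s)$, $s\in[-\Delta,0]$. The essential supremum of $|d|$ is $\|d\|_\infty$. A map is completely continuous if it is continuous and bounded on bounded sets. The classes $\mathcal K$, $\mathcal K_\infty$, $\mathcal{KL}$ are the usual ones. ISS stands for input-to-state stability, and HEC for H\"older exponentially controllable. The letters $C$, $c$ and the symbol $O(\cdot)$ involve positive constants which may change from line to line. They may depend on the system and on the controller, but not on the solution or on time.

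\section{Preliminaries}

We consider the system
\begin{equation}\label{plant}
\dot x(t)=f(x_t)+g(x_t)(u(t)+d(t)),\qquad x_0\in\mathcal C,
\end{equation}
where $f:\mathcal C\to R^n$ and $g:\mathcal C\to R^{n\times m}$ are completely continuous and locally Lipschitz, $f(0)=0$, and the disturbance $d$ is measurable and locally essentially bounded. We write $G(\phi,u)=f(\phi)+g(\phi)u$. For existence, uniqueness and continuation of solutions see \cite{HaleLunel}.

\begin{definition}\label{defcon}
A {\it Lipschitz controller} is a system
\begin{equation}\label{controller}
\dot\theta=\Omega(\theta,z_t,x_t),\qquad \dot z=F(\theta,z_t,x_t),\qquad u=K(\theta,z_t,x_t),
\end{equation}
where $\theta$ lies on a circle, $z(t)$ lies in a Euclidean space, and $\Omega,F,K$ are completely continuous and locally Lipschitz. We require that $F(\theta,0,0)=0$, $K(\theta,0,0)=0$ and, for some $C,c>0$ and all small $\zeta,\phi$,
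\begin{equation}\label{anglecond}
|K(\theta,\zeta,\phi)-K(\theta',\zeta,\phi)|\le C|\theta-\theta'|\,(\|\zeta\|+\|\phi\|)^c .
\end{equation}
The controller is {\it finite dimensional} if $\Omega,F,K$ are functions of $(\theta,z(t),x(t))$ only.
\end{definition}

Condition (\ref{anglecond}) is automatic if $K$ does not depend on $\theta$, or is of class $C^2$. Thus static and dynamic Lipschitz feedback, with or without memory, and smooth time-periodic feedback are included. The size of the closed-loop state is
\[
S(t)=\|x_t\|+\|z_t\| .
\]
When the controller does not use past values of $z$, we replace $\|z_t\|$ by $|z(t)|$. This does not affect the next definition.

\begin{definition}\label{defstab}
The controller is {\it exponentially stabilizing} if there are $\delta,C,\mu>0$ such that, for $d=0$, $S(0)\le\delta$ and every $\theta(0)$,
\begin{equation}\label{expstab}
S(t)\le C\big(e^{-t}S(0)\big)^{\mu},\qquad t\ge0 .
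\end{equation}
It is {\it input-to-state stabilizing} if there are $\bar\beta\in\mathcal{KL}$, $\bar\chi\in\mathcal K$ such that, for all initial states of system and controller and all $d$, the solution exists on $[0,\infty)$ and
\begin{equation}\label{iss}
S(t)\le\bar\beta(S(0),t)+\bar\chi(\|d\|_\infty).
\end{equation}
\end{definition}

For a Lipschitz closed loop, (\ref{expstab}) is equivalent to the local $\mathcal K$-exponential stability of \cite{Sordalen}, that is, to $S(t)\le\chi(S(0))e^{-ct}$ with $\chi\in\mathcal K$. To see this, take a weighted geometric mean of that bound and of the Gronwall bound $S(t)\le e^{Ct}S(0)$.

\begin{definition}\label{defhec}
System (\ref{plant}) is {\it HEC} if there are $\delta,C,\lambda>0$, $\gamma\in(0,1]$ and, for each $\|\phi\|\le\delta$, a locally Lipschitz input $v(\cdot,\phi)$ with $v(0,\phi)=0$, such that
\begin{eqnarray}
\|x_t\|+|v(t,\phi)|+|\partial_tv(t,\phi)|&\le& Ce^{-\lambda t}\|\phi\|^\gamma,\label{hec1}\\
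|v(t,\phi)-v(t,\psi)|&\le& Ce^{Ct}\|\phi-\psi\|^\gamma\label{hec2}
\end{eqnarray}
for almost all $t\ge0$. Here $x$ is the solution with $x_0=\phi$, $u=v(\cdot,\phi)$ and $d=0$.
\end{definition}

We recall the result of \cite{Pepe}. Let $V$ be an invariantly differentiable functional of the class considered there. Its derivative along (\ref{plant}) is $a(x_t)+b(x_t)(u+d)$, with $a,b$ completely continuous and locally Lipschitz. Let $M_a(\phi)$ be a functional lying between $\mathcal K_\infty$ functions of $|\phi(0)|$ and of $\|\phi\|$. Assume that, for some $\alpha_i\in\mathcal K_\infty$ and $p,r>0$,
\begin{equation}\label{pepehyp}
\alpha_1(|\phi(0)|)\le V\le\alpha_2(M_a),\qquad a^2+|b|^4\ge\alpha_3^2(M_a),\qquad |b|\le r\ \Rightarrow\ a\le p|b| .
\end{equation}
Then there are $\beta_*\in\mathcal{KL}$, $\chi_*\in\mathcal K$ such that, for each $q>0$, the feedback
\[
k=-\left(\frac{a+\sqrt{a^2+|b|^4}}{\max\{|b|^2,r^2\}}+q\right)b^T
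\]
is completely continuous and locally Lipschitz, and yields
\begin{equation}\label{pepeest}
|x(t)|\le\beta_*(\|x_0\|,t)+\chi_*\big(\sqrt{2/q}\,\|d\|_\infty\big)+\chi_*\big(\sqrt{2/q}\,(2p+r)\big).
\end{equation}

We also use two classical facts. By McShane's theorem \cite{McShane}, a Lipschitz map from a subset of a metric space to $R^m$ has a Lipschitz extension to the whole space. By Assouad's theorem \cite{Assouad}, for each $n_1\ge1$ and $\alpha\in(0,1)$ there are $n_2$ and a map $E:R^{n_1}\to R^{n_2}$ with $E(0)=0$ and
\begin{equation}\label{assouad}
c|\xi-\xi'|^\alpha\le|E(\xi)-E(\xi')|\le C|\xi-\xi'|^\alpha .
\end{equation}

\section{Main Results}

The first result is local.

\begin{theorem}\label{thlocal}
The following statements are equivalent:
\begin{itemize}
\item[1)] system (\ref{plant}) is HEC;
\item[2)] there exists an exponentially stabilizing Lipschitz controller;
\item[3)] there exists a finite dimensional, exponentially stabilizing Lipschitz controller with $\Omega,F,K$ globally Lipschitz.
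\end{itemize}
\end{theorem}

For the global result we need practical stabilizability.

\begin{hypothesis}\label{hyp}
For each $\varepsilon>0$ there exist a completely continuous, locally Lipschitz map $k:\mathcal C\to R^m$ with $k(0)=0$, and functions $\beta\in\mathcal{KL}$, $\chi\in\mathcal K$, such that the solutions of (\ref{plant}) with $u=k(x_t)$ satisfy
\begin{equation}\label{isps}
\|x_t\|\le\beta(\|x_0\|,t)+\chi(\|d\|_\infty)+\varepsilon,\qquad t\ge0 .
\end{equation}
\end{hypothesis}

\begin{remark}
Assumptions (\ref{pepehyp}) imply Hypothesis \ref{hyp}. It suffices to take $q$ large in (\ref{pepeest}) and to note that $b(0)=0$, because $V$ has a minimum at the origin. They do not by themselves allow exact stabilization. The system $\dot x=x+|x|u$ satisfies them with $V=x^2/2$ and $p=1$, but $|x|$ grows whenever $x\ne0$ and $|u|<1$.
\end{remark}

\begin{theorem}\label{thglobal}
Let Hypothesis \ref{hyp} hold. Then there exists a Lipschitz controller which is both input-to-state stabilizing and exponentially stabilizing if and only if system (\ref{plant}) is HEC.
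\end{theorem}

Next we give classes of systems to which these theorems apply. For weights $w_1,\dots,w_n\ge1$, let $W_r=\mathrm{diag}(r^{w_1},\dots,r^{w_n})$.

\begin{theorem}\label{thclasses}
System (\ref{plant}) is HEC in each of the following cases:
\begin{itemize}
\item[i)] $G(W_r\phi,ru)=W_rG(\phi,u)$ for some weights and all $r>0$, $\phi$, $u$, and the requirement of Hypothesis \ref{hyp} is met for at least one $\varepsilon$;
\item[ii)] the system has the form
\begin{equation}\label{triangular}
\dot x_i=x_{i+1}^{p_i}+f_i(x_{1,t},\dots,x_{i,t})\quad(i<n),\qquad \dot x_n=u+d+f_n(x_t),
\end{equation}
with odd positive integers $p_i$;
\item[iii)] the system is delay-free and real analytic, and there is a finite dimensional space $U$ of Lipschitz inputs on $[0,1]$, vanishing at both ends, such that the end-point map $U\to R^n$ from $x(0)=0$ has zeros arbitrarily close to $0\in U$ at which its differential is onto.
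\end{itemize}
In cases (i) and (ii) Hypothesis \ref{hyp} holds too, so that (\ref{expstab}) and (\ref{iss}) are achieved by one Lipschitz controller. Case (iii) contains all analytic driftless systems satisfying the Lie algebra rank condition at the origin.
\end{theorem}

System (\ref{kawski}) is of the form (\ref{triangular}), and it shows that the regularity in Theorem \ref{thlocal} cannot be raised to $C^1$.

\begin{proposition}\label{propc1}
For system (\ref{kawski}), no finite dimensional controller (\ref{controller}) with $\Omega,F,K$ of class $C^1$ makes the circle $\{x=0,\ z=0\}$ Liapunov stable.
\end{proposition}

\begin{remark}
One cannot require $\mu=1$ in (\ref{expstab}). Every bounded solution of (\ref{kawski}) satisfies $x_1(0)=-\int_0^\infty e^{-t}x_2^3(t)dt$, which forces $\mu\le1/3$. Nor can the angle be removed from statement (3) of Theorem \ref{thlocal}. The nonholonomic integrator is HEC by case (iii), but it violates Brockett's condition after any Euclidean dynamic extension \cite{Brockett}, \cite{Zabczyk}.
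\end{remark}

\begin{remark}
The controller of Theorem \ref{thglobal} adds only finitely many states to the feedback $k$. In case (i), the residual term in (\ref{pepeest}) is thus removed with no assumption beyond (\ref{pepehyp}) and homogeneity. These are existence results: the construction uses the exact model, and gives very large constants and a very small $\mu$.
\end{remark}

\section{Proofs}

Subsections A--E prove Theorem \ref{thlocal}. The implication $(3)\Rightarrow(2)$ is trivial.

\subsection{Necessity}

Assume (2), and fix an angle $\theta_0$. From a small state $\phi$, apply $u=0$ on $[0,\Delta]$ and $u=(t-\Delta)K(\theta_0,0,x_t)$ on $[\Delta,\Delta+1]$. Then start the controller with $\theta=\theta_0$ and zero history of $z$. Let $v(\cdot,\phi)$ be the resulting input, which is continuous.

Since the circle is compact, all the maps are Lipschitz on a neighborhood of the set $S=0$. Gronwall's lemma gives (\ref{hec2}), and (\ref{expstab}) gives the bounds on $x_t$ and $v$ in (\ref{hec1}). For $t\ge\Delta$, the histories $x_t$, $z_t$ have Lipschitz constants at most $C\max_{[t-\Delta,t]}S$. Together with (\ref{anglecond}) and the boundedness of $\dot\theta$, this gives the bound on $\partial_tv$, for suitable $\lambda$ and $\gamma$. Hence (1) holds.

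\subsection{Parameters and a sampling lemma}

From now on assume (1), with $\delta\le1$, and let $d=0$. A weighted geometric mean of (\ref{hec1}) and (\ref{hec2}) shows that, after decreasing $\gamma$,
\begin{equation}\label{hec3}
|v(t,\phi)-v(t,\psi)|\le C\|\phi-\psi\|^\gamma,\qquad t\ge0 .
\end{equation}
The claim is local. We may therefore compose $G$ with radial retractions onto small balls, decrease $\delta$, and assume that everywhere
\[
|G(\phi,u)-G(\psi,u')|\le L(\|\phi-\psi\|+|u-u'|),\qquad L\ge1 .
\]
Let $\Sigma_t$ be the semiflow on $\mathcal C$ for $u=0$. We fix the parameters in the following order, with $i$ ranging over $\{1,4,5\}$:
\begin{gather*}
\alpha=\frac{\gamma}{72},\qquad \nu=\frac4\alpha,\qquad \kappa_1=\frac1{1+4L(\nu+1)},\qquad J=1+\frac3{\kappa_1},\\
\ell_1=1,\qquad \ell_4=\frac1{12L},\qquad \ell_5=\frac{2J}\lambda,\qquad M=J+L\ell_5,\qquad N=1+\frac M\alpha,\\
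\Lambda=\frac{N-\alpha/2}{\ell_4},\qquad B=4(\nu+1)(L+\Lambda)+\frac4{\min\ell_i},\qquad c_0=\frac1{4(\nu+1)\max\ell_i},\\
\kappa_0=\frac{c_0}{L+\Lambda+c_0+1},\qquad \kappa=\kappa_0^6,\qquad M'=6(N+M),\qquad \sigma=\frac{18M'(L+2)}\kappa .
\end{gather*}
Define $a_i$ by $1/a_i+1/B=\ell_i$. Then $1/\ell_i\le a_i\le\min\{2/\ell_i,B/2\}$. In particular, $a_1\le2$ and $a_5\le\lambda$.

Let $\mathcal E_T$ be the set of states $\Sigma_T\phi$ such that $\|\Sigma_t\phi\|\le1$ for $0\le t\le T$. These sets decrease with $T$. For $T\ge\Delta$ their elements are $L$-Lipschitz. The important point in the next lemma is that the exponent $1/6$ does not depend on $\sigma$.

\begin{lemma}\label{lemsample}
There exist $n_1$, a Lipschitz kernel $\pi:[-\Delta,0]\to R^{n_1\times n}$ vanishing at both ends, and a $1/6$-H\"older map $D:R^{n_1}\to\mathcal C$, with $D(0)=0$ and with equi-Lipschitz values, such that $P\phi=\int_{-\Delta}^0\pi(s)\phi(s)ds$ satisfies
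\begin{equation}\label{decode}
\|\phi-D(P\phi)\|\le Ce^{-\sigma T/6},\qquad \phi\in\mathcal E_T,\quad T\ge\Delta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
If $\|\phi-\psi\|\le\epsilon$, then $\Sigma_\Delta\phi-\Sigma_\Delta\psi$ has norm and Lipschitz constant at most $Le^{L\Delta}\epsilon$. By the Arzel\`a--Ascoli theorem there is $Q$, independent of $\epsilon$, such that the image under $\Sigma_\Delta$ of a set of diameter at most $\epsilon$ is covered by $Q$ sets of diameter at most $e^{-\sigma\Delta}\epsilon$. Put $\eta_j=e^{-\sigma\Delta j/6}$. By induction, for $j\ge1$ the set $\mathcal E_{j\Delta}$ contains a $2\eta_j^6$-net $\mathcal N_j$ with at most $Q^j$ points.

Consider the tent functions of slope one over the dyadic subintervals of $[-\Delta,0]$, multiplied by the coordinate row vectors. List them as $\pi_1,\pi_2,\dots$ in order of decreasing support length. Let $e\in\mathcal C$ be $2L$-Lipschitz with $\|e\|\ge\eta$, where $0<\eta\le1$. On some dyadic interval of length comparable to $\eta$, a component of $e$ has constant sign and modulus at least $\eta/(2\sqrt n)$. Hence $|\int\pi_ie|\ge c\eta^3$ for some $i\le C/\eta$.

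Let the rows of $\pi$ be $n_1$ independent copies of $\sum_ii^{-2}\zeta_i\pi_i$, with $\zeta_i$ independent and uniform on $[-1,1]$. Each row is $2$-Lipschitz and vanishes at both ends, and $\|P\|\le C_1$ for a non-random $C_1$ depending on $n_1$. Conditioning on all coefficients but the $i$-th in each row gives
\[
\mathrm{Prob}\big\{|Pe|\le(1+4C_1)\eta^6\big\}\le C(n_1)\,\eta^{n_1}.
\]
Choose $n_1$ so that $\sum_jQ^{2j}\eta_j^{n_1}<\infty$. By the Borel--Cantelli lemma we can fix $\pi$ so that, for all large $j$, every difference $e$ of two points of $\mathcal N_j$ with $|Pe|\le(1+4C_1)\eta_j^6$ has $\|e\|<\eta_j$. Approximating by points of the net, we obtain for large $j$
\[
\phi,\psi\in\mathcal E_{j\Delta},\quad |P(\phi-\psi)|\le\eta_j^6\quad\Longrightarrow\quad\|\phi-\psi\|\le5\eta_j .
\]
Given $\phi,\psi\in\mathcal E_T$, take the largest integer $j$ with $j\Delta\le T$ and $|P(\phi-\psi)|\le\eta_j^6$. If this $j$ is not large, use $\|\phi-\psi\|\le2$. In either case
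\begin{equation}\label{twosol}
\|\phi-\psi\|\le C_2\big(|P(\phi-\psi)|^{1/6}+e^{-\sigma T/6}\big).
\end{equation}
Define the $l$-th component of $D$ by
\[
D(\xi)_l(s)=\inf\big\{\psi_l(s)+C_2|\xi-P\psi|^{1/6}+C_2e^{-\sigma T'/6}:\ T'\ge\Delta,\ \psi\in\mathcal E_{T'}\big\}.
\]
It is $L$-Lipschitz in $s$ and $1/6$-H\"older in $\xi$. For $\phi\in\mathcal E_T$, the choice $\psi=\phi$ gives $D(P\phi)_l\le\phi_l+C_2e^{-\sigma T/6}$. Inequality (\ref{twosol}) in $\mathcal E_{\min\{T,T'\}}$ gives $D(P\phi)_l\ge\phi_l-C_2e^{-\sigma T/6}$. This proves (\ref{decode}). Taking $\phi=0$ and $T\to\infty$ gives $D(0)=0$.
\end{IEEEproof}

\subsection{The controller}

Let $E$ be as in (\ref{assouad}). The controller state is $(\theta,z)$, with $z=(\xi,y)\in R^{n_1}\times R^{n_2+1}$.

{\it The angle.} The circle consists of five consecutive arcs $A_1,\dots,A_5$, each with an arc-length coordinate $s$. The arcs $A_2=[-\Delta,0]$ and $A_3=[0,1]$ are {\it plain}, and on them we set $\omega=1$. For $i=1,4,5$ the arc $A_i=[-1/a_i,1/B]$ is {\it slow}, and on it we set $\omega=\max\{-a_is,Bs\}$. Thus $\omega$ is Lipschitz and equals $1$ at all junctions. Let
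\begin{equation}\label{clock}
\dot\theta=\max\{\omega(\theta),h\},\qquad h=\min\Big\{1,\ \max\big\{|\xi|,\,(|x(t)|+|z|)^\nu\big\}\Big\}.
\end{equation}
Plain arcs are crossed at unit speed. On a slow arc, $\int\omega\,dt\le\ell_i$ because $\omega\le\dot\theta$. If $h$ has a constant value $\rho\in(0,1)$, a slow arc is crossed in time $\ell_i(1+\log(1/\rho))$. This is the sum of the time $\log(1/\rho)/a_i$ to reach $s=-\rho/a_i$, the time $\ell_i$ to go on to $s=\rho/B$, and the time $\log(1/\rho)/B$ to leave.

{\it The code.} For $0<|\xi|\le1$ let $\tilde E(\xi)=\int E(\xi+|\xi|^{M/\alpha}\zeta)\,\vartheta(\zeta)d\zeta$, where $\vartheta$ is a smooth probability density supported in the unit ball. Then $|\tilde E(\xi)-E(\xi)|\le C|\xi|^M$. After a change of variables the derivative falls on $\vartheta$, so $|\nabla\tilde E(\xi)|\le C|\xi|^{-M/\alpha}$. Hence the map
\begin{equation}\label{code}
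\Gamma(\xi)=|\xi|^N\big(\tilde E(\xi),1\big)=|\xi|^N\Big(\big(E(\xi),1\big)+O(|\xi|^M)\Big),\qquad \Gamma(0)=0,
\end{equation}
is Lipschitz on the unit ball.

{\it The registers.} We define $F$ by
\[
\begin{array}{lll}
A_1\ \mbox{(erase):}&\dot\xi=-\sigma(1-\omega)\xi,\quad&\dot y=-\sigma(1-\omega)y,\\
A_2\ \mbox{(sample):}&\dot\xi=\pi(s)x(t),&\dot y=0,\\
A_3\ \mbox{(encode):}&\dot\xi=0,&\dot y=6s(1-s)\Gamma(\xi),\\
A_4\ \mbox{(amplify):}\quad&\dot\xi=0,&\dot y=\Lambda(1-\omega)y,\\
A_5\ \mbox{(steer):}&\dot\xi=0,&\dot y=0 .
\end{array}
\]
On the right-hand sides, $x$ and $z$ stand for $\sat x$ and $\sat z$, which makes no difference when $S\le1$. The map $F$ vanishes at the junctions, so it is bounded and globally Lipschitz.

{\it The output.} For small $\xi\ne0$, define a waiting time, a predicted state and a planned input by
\[
\tau(\xi)=1+\ell_4\big(1+\log(1/|\xi|)\big),\qquad \Phi(\xi)=\Sigma_{\tau(\xi)}D(\xi),\qquad \hat v(t,\xi)=v(t,\Phi(\xi)),
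\]
and put $\Phi(0)=0$. Since $e^{L\tau(\xi)}\le C|\xi|^{-1/12}$, we have $\|\Phi(\xi)\|\le C|\xi|^{1/12}$.

The map $\Phi$ is $1/24$-H\"older near $0$. Indeed, let $|\xi'|\le|\xi|=\rho\le1/2$ and $\epsilon=|\xi-\xi'|$. If $\epsilon>\rho^2$, use the last bound. If $\epsilon\le\rho^2$, then $|\tau(\xi)-\tau(\xi')|\le C\epsilon/\rho$. The values of $D$ being equi-Lipschitz, we get
\[
\|\Phi(\xi)-\Phi(\xi')\|\le C\rho^{-1/12}\epsilon^{1/6}+C\epsilon/\rho\le C\epsilon^{1/8}.
\]
Since $\gamma/24=3\alpha$, (\ref{hec1}), (\ref{assouad}) and (\ref{hec3}) give, on some ball $|\xi|\le\rho_0$,
\begin{equation}\label{vhat}
|\hat v(t,\xi)-\hat v(t,\xi')|\le C|E(\xi)-E(\xi')|^3,\qquad |\hat v|+|\partial_t\hat v|\le Ce^{-\lambda t}|\xi|^{3\alpha}.
\end{equation}

Let $A_5^-$ be the part $-1/a_5<s<0$ of $A_5$. On it put $t(\theta)=-a_5^{-1}\log\omega(\theta)$. Define
\[
\tilde K\big(\theta,(rE(\xi),r)\big)=\frac{\hat v(t(\theta),\xi)}r\qquad\mbox{for }\theta\in A_5^-,\ \ |\xi|\le\rho_0,\ \ |\xi|^\alpha\le r\le1,\ \ r>0,
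\]
and $\tilde K(\theta,y)=0$ for $\theta\notin A_5^-$ and all $y$.

This map is Lipschitz on its domain. For fixed $\theta$ and $r'\le r$, write $E,E'$ for $E(\xi),E(\xi')$, and $\hat v,\hat v'$ likewise. Then $|E|,|E'|\le Cr$ and $|\hat v'|\le C(r')^3$, so
\[
\Big|\frac{\hat v}r-\frac{\hat v'}{r'}\Big|\le Cr|E-E'|+C(r-r')\le C|rE-r'E'|+C(r-r').
\]
For fixed $y$, the derivative in $s$ is bounded, by (\ref{vhat}) and because $dt/ds=e^{a_5t}\le e^{\lambda t}$. Finally, $\tilde K$ tends to zero at both ends of $A_5^-$, since $v(0,\phi)=0$ and $v$ decays. Thus $|\tilde K|$ is at most $C$ times the distance from $\theta$ to the complement of $A_5^-$.

Extend $\tilde K$ by McShane's theorem. With $r$ the last component of $y$, set
\[
u=K(\theta,z)=\sat(r)\,\sat\big(\tilde K(\theta,y)\big).
\]
Then $K$ is globally Lipschitz, vanishes outside $A_5^-$, and satisfies $|K|\le|z|$ and (\ref{anglecond}) with $c=1$.

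\subsection{One turn of the angle}

The first estimate holds whatever the initial angle and the contents of the registers.

\begin{lemma}\label{lemwatch}
If $S\le1$ and $\theta$ stays in the slow arc $A_i$ during $[t_0,t]$, then
\begin{equation}\label{watch}
S(t)\le C\exp\Big(-\frac{t-t_0}{4(\nu+1)\ell_i}\Big).
\end{equation}
Moreover, there is $\delta_0>0$ such that, if $S(t_0)\le\delta_0$ and $\theta$ makes at most one turn during $[t_0,t]$, then
\begin{equation}\label{oneturn}
S(t)\le C\big(e^{-(t-t_0)}S(t_0)\big)^\kappa\le\tfrac12 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Put $T=t-t_0$ and $a=a_i$. On a slow arc, $|\dot x|\le LS$ and $|z|$ grows at rate at most $\Lambda$. Hence
\begin{equation}\label{growth}
S(t)\le e^{(L+\Lambda)(t-t')}S(t'),\qquad t_0\le t'\le t .
\end{equation}
To prove (\ref{watch}) we may assume $T\ge2\Delta$. Take $t'=t-aT/B$, so that $t'-\Delta\ge t_0+T/2-\Delta\ge t_0$. From $\dot s\ge Bs$ and $s(t)\le1/B$ we get $s(t')\le e^{-aT}/B$. From $\dot s\ge-as$ and $s(t_0)\ge-1/a$ we get $s(t'-\Delta)\ge-e^{-a(T/2-\Delta)}/a$. Therefore
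\[
\int_{t'-\Delta}^{t'}(|x|+|z|)^\nu\le\int_{t'-\Delta}^{t'}h\le s(t')-s(t'-\Delta)\le Ce^{-aT/2}.
\]
On $[t'-\Delta,t']$ the function $|x|+|z|$ is $C$-Lipschitz, and its maximum is at least $S(t')/2$. So the first integral is at least $cS(t')^{\nu+1}$. By (\ref{growth}) and the choice of $B$,
\[
S(t)\le C\exp\Big(\frac{(L+\Lambda)aT}B-\frac{aT}{2(\nu+1)}\Big)\le C\exp\Big(-\frac{aT}{4(\nu+1)}\Big),
\]
which gives (\ref{watch}).

Now take the geometric mean of (\ref{growth}), with $t'=t_0$, and of $S(t)\le Ce^{-c_0T}$, with weights $\kappa_0$ and $1-\kappa_0$. It gives $S(t)\le C(e^{-T}S(t_0))^{\kappa_0}$. The same bound holds on a plain arc, which is crossed in bounded time. One turn consists of at most six pieces of arcs, so composition gives the first inequality in (\ref{oneturn}) as long as $S\le1$. For small $\delta_0$ this bound is at most $1/2$, and by continuity $S$ never reaches $1$.
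\end{IEEEproof}

\begin{lemma}\label{lemturn}
There is $\delta_1\in(0,\delta_0]$ with the following property. Let $\theta(0)$ be the first point of $A_1$, $S(0)\le\delta_1$ and $X=\|x_0\|$. If the turn is completed at a finite time $t^+$, then
\[
\|x_{t^+}\|\le X^2,\qquad S(t^+)\le CX^{\kappa\kappa_1}.
\]
\end{lemma}

\begin{IEEEproof}
By (\ref{oneturn}), $S\le1/2$ during the turn. The input is zero until $\theta$ enters $A_5$.

{\it Erasing.} Let $T$ be the time spent in $A_1$, and put $\epsilon=e^{-\sigma T}$. For $\delta_1\le e^{-\sigma}/2$ we have $|z(t)|\le e^{-\sigma t}/2$ and $h(t)\le Xe^{Lt}+e^{-\sigma t}/2$ on $[0,T]$. Suppose that $Xe^{LT}\le e^{-2T}/2$. Then $h(t)\le e^{-2t}\le e^{-a_1t}$ on $[0,T]$. By uniqueness in (\ref{clock}), $s(t)=-e^{-a_1t}/a_1<0$, which contradicts the exit at time $T$. Hence $e^{-T}\le(2X)^{1/(L+2)}$, and
\begin{equation}\label{eps}
|z(T)|\le\epsilon\le CX^{\sigma/(L+2)}.
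\end{equation}
We have $\|x_T\|\le Xe^{LT}$, and also $\|x_T\|\le Ce^{-T/(4(\nu+1))}$ by (\ref{watch}). The geometric mean with weights $\kappa_1$ and $1-\kappa_1$ gives $\|x_T\|\le CX^{\kappa_1}$.

{\it Sampling.} At the time $t_s=T+\Delta$ we thus have $S(t_s)\le CX^{\kappa_1}$. The second claim now follows from (\ref{oneturn}). From $t_s$ to $t^+$ the register $\xi$ is constant, and $|\xi-Px_{t_s}|\le\epsilon$. Put $\rho=|\xi|$. Since $x_{t_s}\in\mathcal E_{T+\Delta}$, Lemma \ref{lemsample} gives
\begin{equation}\label{sampled}
\rho\le CX^{\kappa_1},\qquad \|x_{t_s}-D(\xi)\|\le C\epsilon^{1/6},\qquad |y(t_s)|\le\epsilon .
\end{equation}
It suffices to prove $\|x_{t^+}\|\le CX^3$, and then to decrease $\delta_1$.

If $\rho^{M'}\le\epsilon$, then $S(t_s)\le C\epsilon^{1/(6M')}$. By (\ref{oneturn}), (\ref{eps}) and the choice of $\sigma$, we get $S(t^+)\le CX^3$. We may therefore assume $\epsilon<\rho^{M'}$.

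After $t_s$ we have $h=\rho$ as long as $|x|+|z|\le\rho^{\alpha/4}$. The estimates below are valid up to the first time at which this inequality becomes an equality, and they give $|x|+|z|\le C\rho^{\alpha/2}$. For small $\delta_1$ there is thus no such time, and $h=\rho$ until $t^+$.

{\it Encoding and amplifying.} By (\ref{code}), at the end of $A_3$ we have $y=\rho^N((E(\xi),1)+O(\rho^M))$. The arc $A_4$ is left exactly at $t_e=t_s+\tau(\xi)$. On it $y$ is multiplied by $\exp(\Lambda\int(1-\omega)dt)$, which lies between $\rho^{-\Lambda\ell_4}$ and $C\rho^{-\Lambda\ell_4}$. Hence
\begin{equation}\label{amplified}
y(t_e)=r_*\big(E(\xi),1\big)+O(\rho^M),\qquad \rho^{\alpha/2}\le r_*\le C\rho^{\alpha/2}.
\end{equation}
Meanwhile $\|x_t\|\le C\rho^{1/12}$, and by (\ref{sampled})
\begin{equation}\label{predicted}
\|x_{t_e}-\Phi(\xi)\|\le C\rho^{-1/12}\epsilon^{1/6}\le C\rho^M .
\end{equation}

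{\it Steering.} For small $\rho$ we have $\rho^\alpha\le r_*\le1$ and $|\hat v|/r_*\le1$. Since $K$ is Lipschitz, (\ref{amplified}) gives
\[
u=\hat v(t(\theta),\xi)+O(\rho^M)\qquad\mbox{on }A_5^- .
\]
Put $t^*=\log(1/\rho)/a_5$, so that $e^{-\lambda t^*}\le\rho^J$ and $e^{Lt^*}\le\rho^{-L\ell_5}$. For $0\le t'\le t^*$ we have $t(\theta(t_e+t'))=t'$. By (\ref{predicted}) and Gronwall's lemma, $x_{t_e+t'}$ differs by at most $C\rho^{M-L\ell_5}=C\rho^J$ from the open-loop solution issued from $\Phi(\xi)$. Hence, by (\ref{hec1}),
\[
\|x_{t_e+t'}\|\le Ce^{-\lambda t'}\rho^{\gamma/12}+C\rho^J,\qquad 0\le t'\le t^*,
\]
and in particular $\|x_{t_e+t^*}\|\le C\rho^J$. The rest of $A_5$ takes the time $\ell_5+\log(1/\rho)/B$, and during it $|u|\le C\rho^J$. Since $B\ge L$, on this last part $\|x_t\|\le C\rho^{J-1}\le CX^{\kappa_1(J-1)}=CX^3$.
\end{IEEEproof}

\subsection{End of the proof of Theorem \ref{thlocal}}

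Iterating Lemma \ref{lemturn}, we find $\delta_2\in(0,1/2]$ such that a solution starting at the first point of $A_1$ with $S(0)\le\delta_2$ satisfies $S\le1/2$ at all times, and
\begin{equation}\label{manyturns}
S\le C\,S(0)^{\kappa\kappa_12^{j-1}}\qquad\mbox{after $j\ge1$ complete turns},
\end{equation}
with $C$ independent of $j$. Fix $H$ such that the right-hand side is at most $S(0)^2$ for $j=H$.

Now let $\theta(0)$ be arbitrary and $S(0)$ small. Put $t_0=0$, let $t_1$ be the first time at which $\theta$ is at the first point of $A_1$, and let $t_{j+1}$ come $H$ turns after $t_j$. These times either tend to infinity or are infinite from some index on. By (\ref{oneturn}), applied repeatedly, and by (\ref{manyturns}), there is $\kappa'\in(0,1]$ with
\begin{equation}\label{twofacts}
\begin{array}{ll}
S(t)\le C\big(e^{-(t-t_j)}S(t_j)\big)^{\kappa'},\quad& t_j\le t\le t_{j+1},\ \ j\ge0,\\
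S(t_{j+1})\le S(t_j)^2,& t_{j+1}<\infty,\ \ j\ge1 .
\end{array}
\end{equation}
As all $S(t_j)$ are small, the first line gives $S(t_{j+1})\le e^{-\kappa'(t_{j+1}-t_j)}$. The geometric mean with the second line is $S(t_{j+1})\le e^{-\kappa'(t_{j+1}-t_j)/2}S(t_j)$. Thus $S(t_j)\le C(e^{-t_j}S(0))^{\kappa'/2}$. The first line then gives (\ref{expstab}) with $\mu=(\kappa')^2/2$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thglobal}}

Necessity follows from Theorem \ref{thlocal}. For sufficiency we return to the original map $G$. We decrease $\delta_2$ so that the solutions in (\ref{manyturns}) stay where $G$ was not modified. Take $k,\beta,\chi$ from Hypothesis \ref{hyp} with $\varepsilon=\delta_2/4$. Put $R_0=\beta(1,0)+4$, and choose $T_0$ with $\beta(R_0,T_0)+R_0e^{-T_0}\le\varepsilon$.

{\it Construction.} The new circle consists of a plain arc $A_0$ followed by $H$ copies of $A_1,\dots,A_5$, with $H$ chosen below. Let $\psi(\theta)$ be zero outside $A_0$. On $A_0$ let it rise linearly to $1$, stay there for a length $T_0$, and fall linearly to $0$. The falling part is taken so short that, if $d=0$ and $S\le2\varepsilon$ at its beginning, $x$ moves by at most $\varepsilon$ during it. This is possible because the input below is bounded, for $S\le1$, independently of $\psi$.

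The angle obeys (\ref{clock}). On $A_0$ put $K=0$ and $F=-\psi z$. On the whole circle add to $F$ the term $-c_1(z-\sat z)$, where $c_1\ge1$ bounds the map $|F|$ of Subsection C. The input is
\[
u=\bar\psi\,k(x_t)+(1-\bar\psi)K(\theta,z),\qquad \bar\psi=\max\big\{\psi(\theta),\ \min\{1,2\|x_t\|-1\}\big\}.
\]
This is a Lipschitz controller. Outside $A_0$, and for $S\le1/2$, it acts as the local one.

{\it Boundedness.} We have $|z(t)|\le2+e^{-t}|z(0)|$. Moreover $u=k(x_t)$ whenever $\|x_t\|\ge1$. Apply (\ref{isps}) from the last time at which $\|x_t\|\le1$, or from time $0$ if there is none. We find that solutions exist for all $t\ge0$ and that, for some $\beta_1\in\mathcal{KL}$,
\begin{equation}\label{bounded}
S(t)\le\beta_1(S(0),t)+\chi(\|d\|_\infty)+R_0-1 .
\end{equation}

{\it The case $d=0$.} The arc $A_0$ is crossed in a fixed time. So there are $\delta_3,C_3$, independent of $H$, such that on $A_0$ a value $S\le\delta_3$ grows by at most the factor $C_3$. Choose $H$ so that the right-hand side of (\ref{manyturns}), with $j=H$, is at most $\min\{\delta_3,S(0)^2/C_3\}$ for all $S(0)\le\delta_2$. If $S\le\delta_2$ at an exit from $A_0$, then $S$ at the next exit is at most its square. Hence (\ref{twofacts}) holds for small $S(0)$, with $t_1,t_2,\dots$ the exit times from $A_0$, and (\ref{expstab}) follows as before.

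Now let $S(0)\le R$ and $\eta>0$ be arbitrary. By (\ref{bounded}), $S\le R_0$ after a time depending only on $R$. By the choice of $T_0$, every later complete crossing of $A_0$ ends with $S\le3\varepsilon\le\delta_2$. A number of further turns depending only on $\eta$ then gives $S<\eta$. On the other hand, as long as $\eta\le S\le R_0$, the angle advances by at least some $c(\eta)>0$ in each interval of length $\Delta$. This is because $|x|+|z|$ is uniformly Lipschitz and reaches $\eta/2$ in each such interval.

Thus $S<\eta$ at some time not exceeding a bound $T(R,\eta)$. Together with (\ref{expstab}) and (\ref{bounded}), this gives uniform global stability and uniform attractivity. By the standard argument of \cite[Proposition 2.5]{LSW}, there is $\beta_0\in\mathcal{KL}$ with $S(t)\le\beta_0(S(0),t)$ when $d=0$.

{\it Disturbances.} Put $\bar d=\|d\|_\infty$ and $R_1=R_0+\chi(1)$. First let $0<\bar d\le1$ and $S(0)\le R_1$. By (\ref{bounded}), $S\le R_2$ for a fixed $R_2$. For $t'\ge\Delta$, the solution after $t'$ and the undisturbed solution issued from its state at $t'$ have bounded, equi-Lipschitz histories. So they stay in a fixed compact set, on which the closed-loop maps are Lipschitz. By Gronwall's lemma,
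\[
S(t'+T)\le\beta_0(S(t'),T)+C_4e^{C_4T}\bar d,\qquad T\ge0 .
\]
Put $T_d=\log(1/\bar d)/(2C_4)$ and take $t'=\max\{\Delta,t-T_d\}$. For $t\ge\Delta$ we obtain
\[
S(t)\le\beta_0(S(\Delta),t-\Delta)+\beta_0(R_2,T_d)+C_4\sqrt{\bar d}.
\]
The last two terms tend to zero with $\bar d$. On $[0,\Delta]$ we have $S\le C(S(0)+\bar d)$, by Gronwall's lemma if $S(0)+\bar d$ is small and by boundedness otherwise. This gives (\ref{iss}) for the solutions considered.

If $\bar d\le1$ and $S(0)>R_1$, the solution obeys (\ref{bounded}) and reaches $S\le R_1$ within a time depending only on $S(0)$. This only enlarges $\bar\beta$. If $\bar d>1$, the constant in (\ref{bounded}) is absorbed into $\bar\chi(\bar d)$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thclasses}}

Cases (i) and (ii) follow from one rescaling argument. Put $G^r(\phi,u)=W_r^{-1}G(W_r\phi,ru)$ and $w=\max w_i$.

\begin{lemma}\label{lemscale}
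Assume that on each bounded set the maps $G^r$ are Lipschitz, uniformly for all sufficiently small $r$. Assume also that one choice of $k,\beta,\chi,\varepsilon$ as in Hypothesis \ref{hyp} gives (\ref{isps}) for all the systems $\dot x=G^r(x_t,k(x_t)+d)$, $0<r\le1$. Then Hypothesis \ref{hyp} holds and (\ref{plant}) is HEC.
\end{lemma}

\begin{IEEEproof}
For (\ref{plant}), the feedback $rk(W_r^{-1}x_t)$ gives an estimate (\ref{isps}) with residual $r\varepsilon$. This proves Hypothesis \ref{hyp}.

Put $R=2^w(\varepsilon+2)$, and take $T\ge\Delta$ with $\beta(R+1,T)\le1$. Let $\psi(t)$ rise linearly from $0$ to $1$, stay there for a time $T$, and fall linearly to $0$. If the two ramps are short enough, then for all small $r$ the input $\psi(t)k(x_t)$ steers the system $G^r$ from the ball of radius $R$ into the ball of radius $\varepsilon+2$. Call this a step at scale $r$. Passing to the scale $r/2$ multiplies the state by $W_2$, which leaves it in the ball of radius $R$.

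Given a small $\phi\ne0$, apply $u=0$ for a time $\Delta$. The resulting state has norm and Lipschitz constant at most $C_5\|\phi\|$. Put $r_0=(C_5\|\phi\|)^{1/w}$, and perform steps at the scales $r_j=2^{-j}r_0$, $j\ge0$. Let $v(\cdot,\phi)$ be the resulting input, and $v(\cdot,0)=0$. The rescaled histories are bounded and equi-Lipschitz, so they lie in a fixed compact set, on which $k$ is Lipschitz. During step $j$ we therefore have $\|x_t\|+|v|+|\partial_tv|\le Cr_j$. This is (\ref{hec1}) with $\gamma=1/w$.

Let $\|\phi'\|\le\|\phi\|$ and $\epsilon=\|\phi-\phi'\|/\|\phi\|$. If $\epsilon\ge1/2$, then (\ref{hec2}) follows from (\ref{hec1}). Otherwise the two sequences of scales have a constant ratio $q\in[1-\epsilon,1]$. The identity $G^{qr}(\zeta,u)=W_q^{-1}G^r(W_q\zeta,qu)$ shows that $|G^{qr}-G^r|\le C\epsilon$ on bounded sets. The rescaled initial states also differ by at most $C\epsilon$. By Gronwall's lemma, the inputs differ by at most $Ce^{Ct}r_0\epsilon\le Ce^{Ct}\|\phi-\phi'\|^{1/w}$.
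\end{IEEEproof}

{\it Case (i).} Here $G^r=G$. This map is Lipschitz near the origin, hence on every bounded set by homogeneity. Lemma \ref{lemscale} applies.

{\it Case (ii).} Take $w_n=1$ and $w_i=p_iw_{i+1}$. There is a continuous $\varrho$, with $\varrho(s)/s$ nondecreasing, such that $|f_i(\phi)|\le\varrho(\max_{j\le i}\|\phi_j\|)$. Since $w_j\ge w_i$ for $j\le i$, the systems $G^r$, $r\le1$, have the form (\ref{triangular}) with the same bound $\varrho$. For the same reason they satisfy the Lipschitz assumption of Lemma \ref{lemscale}. It remains to find one feedback for all systems (\ref{triangular}) with this bound. We use backstepping and a Razumikhin argument, as in \cite{Teel}.

Put $p_n=1$, $x_{n+1}=u+d$, $\eta_1=x_1$ and $\eta_{i+1}=x_{i+1}+k_i(\eta_i)$, with smooth odd functions $k_i$. Take $u=-k_n(\eta_n)$, so that $\eta_{n+1}=d$. Let $V=\max_{i\le n}|\eta_i|$, which is a proper, positive definite function of $x$. Consider a time at which
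\begin{equation}\label{raz}
s:=V(x(t))\ge\max\{1,\|d\|_\infty\},\qquad V\le2s\ \mbox{ on }[t-\Delta,t].
\end{equation}
By induction on $i$, $|\dot\eta_i-x_{i+1}^{p_i}|\le b_i(s)$ for a continuous $b_i$ determined by $\varrho$ and $k_1,\dots,k_{i-1}$. We then choose $k_i$ with $k_i(s)\ge s+(b_i(s)+s)^{1/p_i}$ for $s\ge1$. If $\eta_i=\pm s$, then $\pm x_{i+1}\le s-k_i(s)$, and so $\pm\dot\eta_i\le-s$. Thus $\dot V\le-V$ almost everywhere where (\ref{raz}) holds.

Fix $c\in(0,1)$ with $e^{c\Delta}<2$, and put $\bar V(t)=\max\{e^{-ct}\max_{[-\Delta,0]}V,\,1,\,\|d\|_\infty\}$. Suppose that $V/\bar V$ reaches some level greater than $1$ for the first time. Just before that time (\ref{raz}) holds, so $V/\bar V$ is decreasing there, a contradiction. Hence $V\le\bar V$, which gives (\ref{isps}) with data depending only on $\varrho$ and the $p_i$.

{\it Case (iii).} We use a quantitative form of Coron's return method \cite{Coron92}. Let $Y(x,e)$ be the state at time $1$, from $x$ and with input $e\in U$. It is analytic near $(0,0)$. The regular zeros of $Y(0,\cdot)$ form a semianalytic set with $0$ in its closure. By the curve selection lemma \cite{Lojasiewicz}, this set contains an analytic arc $e(s)$, $s>0$, which extends analytically with $e(0)=0$. Some $n\times n$ block of $\partial_eY(0,e(s))$ then has an inverse of norm at most $Cs^{-j}$, for an integer $j$.

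For small $s$ and $|x|\le s^{2j+1}$, the contraction principle gives a solution $y=O(s^{j+1})$ of $Y(x,e(s)+y)=0$ in the directions of that block. Its derivatives in $(x,s)$ are $O(s^{-j})$. Take $s=|x|^{1/(2j+1)}$. We obtain an input in $U$ which steers $x$ to $0$, has size $O(|x|^{1/(2j+1)})$, and has derivative $O(|x|^{-2})$ in $x$. It is H\"older in $x$: for $|x'|\le|x|$, use the derivative if $|x-x'|\le|x|^3$, and the size otherwise. Extending it by zero for $t>1$ proves HEC.

For a driftless system satisfying the rank condition, there are indices $i_1,\dots,i_n$ such that $(t_1,\dots,t_n)\mapsto e^{t_ng_{i_n}}\circ\dots\circ e^{t_1g_{i_1}}(0)$ has rank $n$ at arbitrarily small points \cite{Krener}. Follow such a path and retrace it, using one Lipschitz bump for each of the $2n$ flows. The span of these bumps is the required space $U$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{propc1}}

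Suppose first that $\Omega(\theta_*,0,0)=0$ for some $\theta_*$. Then $(\theta_*,0,0)$ is an equilibrium, and the coordinate $x_1$ is a left eigenvector of the Jacobian, with eigenvalue $1$. So $x_1$ does not vanish identically on the unstable subspace, nor on the local unstable manifold. There is thus a point with $x_1\ne0$ whose backward orbit tends to the circle, and the circle is unstable.

If $\Omega(\cdot,0,0)$ has no zero, the circle is a periodic orbit, with some period $T$. Its Poincar\'e map is of class $C^1$, and $x_1$ is a left eigenvector of its derivative, with eigenvalue $e^T>1$. Again the circle is unstable. \hfill$\blacksquare$

\section{Conclusions}

We have characterized the retarded control-affine systems which can be locally exponentially stabilized by a Lipschitz controller with one angular state, in the sense of Definitions \ref{defcon} and \ref{defstab}. The condition concerns open-loop inputs only, and it allows unstable uncontrollable modes. Under this condition, the practical stabilizer obtained from Sontag's formula can be completed by finitely many controller states to a locally Lipschitz, input-to-state stabilizing controller. We have not treated convergence slower than exponential. Nor have we decided whether the angle can be avoided when a continuous static stabilizer exists.

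\end{document}
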